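# On the Characterization of Anchor Word Factorizations: A Proof by One Trace Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anchor words, terms that occur in only one topic, are a standard device for identifying topic models. Freyaldenhoven, Ke, Li & Montiel Olea (2023) showed that their existence can be tested. Their central theorem says that a column-stochastic matrix of nonnegative rank $K$ has a separable factorization exactly when a certain linear program is feasible. We give a short proof of this theorem in full generality. Earlier arguments work with the vertices of a polytope, and either delete repeated vertices or group them. Our argument replaces these steps by one inequality between two traces, and uses no result from convex geometry. The same inequality gives an explicit bound on the power of the test.

JEL codes: C39, C55

KEYWORDS: Anchor Words, Topic Models, Separability, Linear Programming, Hypothesis Testing.

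## 1 Introduction

A topic model describes $D$ documents, written with $V$ terms, as mixtures of $K$ distributions over those terms. The matrix $P$ of term probabilities then factors as $P=AW$, where $A$ holds the topics and $W$ holds the mixing weights. The factors are usually identified by assuming that each topic has an *anchor word*, a term that no other topic uses (Arora, Ge & Moitra 2012). This is the *separability* condition of Donoho & Stodden (2003).

Freyaldenhoven, Ke, Li & Montiel Olea (2023), henceforth FKLM, proved that data can contradict this assumption.[^1] Their main result, Theorem 1, characterizes the matrices that are compatible with it. Let $Q$ be $P$ with each row divided by its sum. If $P$ has nonnegative rank $K$, then it has an anchor word factorization if and only if $CQ=Q$ for some $C$ in

$$
\mathcal C_K\equiv\{C\in\mathbb R^{V\times V}\mid \operatorname{tr}(C)=K,\ \ 0\le c_{ij}\le c_{jj}\le 1\text{ for all } i,j\}. \tag{1}
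$$

The substance is the "if" direction, because a matrix $C$ with a fractional diagonal does not single out $K$ terms.

Our main contribution is a simpler proof of this theorem, and the idea fits in a few lines. Take a smallest set $S$ of rows of $Q$ whose nonnegative combinations give all the rows. Write $Q=HQ_S$ with $H\ge0$, where a subscript $S$ selects rows. The square matrix $C_SH$ leaves $Q_S$ unchanged. Its diagonal entries are therefore at least one, or some row in $S$ would be redundant. Since $c_{sj}\le c_{jj}$ and the rows of $H$ sum to one,

$$
|S|\ \le\ \operatorname{tr}(C_SH)\ \le\ \operatorname{tr}(C)=K. \tag{2}
$$

The terms in $S$ are the anchor words.

It is useful to compare (2) with the earlier arguments. Esser, Möller, Osher, Sapiro & Xin (2012, Lemma III.1) and Bittorf, Recht, Ré & Tropp (2012, Theorem 3.1) use the fact that a vertex can only be represented by itself. This gives a quick argument when no vertex is repeated. But any two anchor words of the same topic have identical rows in $Q$, so the theorem must allow repetitions. Esser et al. delete them beforehand, while Bittorf et al. and FKLM keep track of the copies. Even in its most economical form, that route has three steps:

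i) the convex hull of the rows is generated by its vertices;

ii) a convex combination equal to a vertex puts weight only on copies of that vertex;

iii) the classes of copies are disjoint, and each uses up at least one unit of trace.

Our proof needs none of these steps. Its only auxiliary object is the coefficient matrix $H$, which is required anyway because, after rescaling, it is the topic matrix.

As a by-product, the second inequality in (2) measures how far the equation $CQ=Q$ is from being solvable when there is no anchor word factorization (Proposition 1). We use this to recover FKLM's testability conclusion with an explicit power bound (Corollary 1).

Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. Appendix A.1 contains the whole proof of Theorem 1. Appendices A.2 and A.3 concern only its statistical consequences.

[^1]: Result numbers and comparisons refer to the version of FKLM dated August 19, 2023.

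## 2 Model

### 2.1 Notation

A matrix is *column-stochastic* if it is nonnegative and each column sums to one. The *nonnegative rank* of $P\ge 0$ is the least inner dimension of a factorization of $P$ into two nonnegative matrices. We write $X_v$ for row $v$ of a matrix $X$, and $X_S$ for the submatrix of rows in a set $S$, listed in a fixed order. The symbol $\mathbf 1$ is a column of ones, and $\|\cdot\|$ is the Frobenius norm.

Throughout, $P$ is a column-stochastic $V\times D$ matrix. As in FKLM, it has no zero row. Its row sums are $p_v>0$, and $Q\equiv P^{\mathrm{row}}$ has rows $Q_v=P_v/p_v$.

### 2.2 Statistical model

The parameters are column-stochastic matrices $A\in\mathbb R^{V\times K}$ and $W\in\mathbb R^{K\times D}$, both of rank $K$. Thus $P=AW$ has nonnegative rank $K$. The data are a count matrix $Y$ with independent columns. Column $d$ is multinomial, with $N_d$ trials and probabilities given by column $d$ of $P$. Let $N_{\min}\equiv\min_d N_d$.

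**Definition 1.** *A column-stochastic $V\times K$ matrix $A$ of rank $K$ has anchor words if $A_S$ is diagonal for some suitably ordered set $S$ of $K$ terms.*

**Definition 2.** *A rank $K$ anchor word factorization of $P$ is an identity $P=AW$ in which $A$ satisfies Definition 1 and $W$ is column-stochastic.*

### 2.3 Anchor words as a null hypothesis

Let $\Theta$ be the parameter space. Let $\Theta_0$ consist of the pairs in which $A$ has anchor words, and put $\Theta_1\equiv\Theta\setminus\Theta_0$. The null hypothesis $\Theta_0$ is *testable* at level $\alpha\in(0,1)$ if some test rejects with probability at most $\alpha$ everywhere on $\Theta_0$, and with probability above $\alpha$ somewhere on $\Theta_1$.

## 3 Main Theoretical Results

### 3.1 Which matrices have an anchor word factorization?

A small example shows why $C_SH$ is the right matrix to study. Let $V=2$ and $K=1$, so that the two rows of $Q$ coincide, and take $S=\{1\}$. Then $CQ=Q$ and $Q=HQ_S$ for

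$$
C=\begin{pmatrix}1/2&1/2\\1/2&1/2\end{pmatrix}\in\mathcal C_1,\qquad H=\begin{pmatrix}1\\1\end{pmatrix}.
$$

The entry $c_{11}$ is only $1/2$, but $C_SH=1$. Multiplication by $H$ returns to the selected term the weight that $C$ has placed elsewhere. We never need to find out where that weight was placed.

**Theorem 1 (FKLM).** *Let $P\in\mathbb R^{V\times D}$ be column-stochastic, with no zero row and with nonnegative rank $K\le\min\{V,D\}$. Then $P$ has a rank $K$ anchor word factorization if and only if*

$$
\mathcal C_K(P)\equiv\{C\in\mathcal C_K\mid CP^{\mathrm{row}}=P^{\mathrm{row}}\}\neq\emptyset .
$$

*Proof.* See Appendix A.1. $\square$

**Remark 1.** The proof allows repeated rows, and it does not require the ordinary rank of $P$ to equal $K$. The nonnegative rank is used once, to turn $|S|\le K$ into $|S|=K$.

**Remark 2.** The argument has a quantitative version. Call a set $S$ of terms *generating* if every row of $P$ is a nonnegative combination of the rows in $S$. Fix a generating set $S$ of least size, and define

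$$
\kappa\equiv\min_{s\in S}\ \inf_{x\ge0}\Big\|Q_s-\sum_{t\in S\setminus\{s\}}x_tQ_t\Big\| .
$$

This is a Euclidean version of the conditioning parameter of Gillis (2013). For any $V\times D$ matrix $X$, let

$$
\tau(X)\equiv\inf_{C\in\mathcal C_K}\|CX-X\| .
$$

**Proposition 1.** *If $P$ is as in Theorem 1 and has no rank $K$ anchor word factorization, then $\tau(Q)\ge\kappa/\sqrt{K+1}>0$.*

*Proof.* See Appendix A.2. $\square$

**Final Comment on Theorem 1.** The statement is FKLM's. The set $\mathcal C_K(P)$ and the construction for the "only if" direction are due to Bittorf et al. (2012), and the rescaling of the factors is standard.

The closest precedent for our argument is the proof of Lemma 2.2 in Gillis (2013), which studies noisy versions of matrices already assumed separable. A single diagonal entry of $C_SH$ appears there as an intermediate quantity, and we borrow its lower bound in (7) below. Gillis converts that bound into one on a diagonal entry of $C$, assuming no vertex is repeated, and Mizutani (2021) does the same. Pan, Leplat, Ng & Gillis (2025, Lemma 3) allow repetitions by converting it into a bound for each class of copies.

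The step that we have not seen elsewhere is to skip this conversion and add the entries directly, using $\operatorname{tr}(C_SH)\le\operatorname{tr}(C)$. This step is what makes repetitions irrelevant.

### 3.2 Consequences for testing

Let $\widehat Q$ be an estimator of $Q$. FKLM use the statistic $T(Y)\equiv\tau(\widehat Q)$. Their test $\phi^*$ rejects when $T(Y)>q^*$, where $q^*$ is the supremum over $\Theta_0$ of the $(1-\alpha)$-quantile of $T(Y)$. Put

$$
Z\equiv\sup_{C\in\mathcal C_K}\|(C-\mathbb I_V)(\widehat Q-Q)\| .
$$

For completeness we include their second theorem, with their argument.

**Theorem 2 (FKLM).** *The test $\phi^*$ has level $\alpha$. Its power at $(A,W)\in\Theta_1$ is at least $\mathbb P_{(A,W)}(\tau(Q)-Z>q^*)$, and so exceeds $\alpha$ whenever this probability does.*

*Proof.* At each point of $\Theta_0$, the number $q^*$ is at least the $(1-\alpha)$-quantile of $T(Y)$, which gives the level. The triangle inequality gives $|T(Y)-\tau(Q)|\le Z$, which gives the power bound. $\square$

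Now let $\widehat Q$ be the row-normalized matrix of frequencies $Y_{vd}/N_d$. A term that never occurs is assigned the uniform row. Fix $\gamma\in(0,1)$ and, as in FKLM's Corollary 1, let $\Theta$ consist of the parameters with $p_v\ge\gamma D/V$ for all $v$.

**Corollary 1.** *Let $(A,W)\in\Theta$ be such that $AW$ has no rank $K$ anchor word factorization, and put*

$$
\beta\equiv\frac{16(K+1)^2V^3}{\gamma\,\kappa^2\,D\,N_{\min}} .
$$

*If $\beta\le\alpha$, then the probability in Theorem 2, and hence the power of $\phi^*$, is at least $1-\beta$. Such parameters exist whenever $3\le K<V$ and $K\le D$. In that case the null hypothesis is testable for all large $N_{\min}$.*

*Proof.* See Appendix A.3. $\square$

## 4 Conclusion

The characterization of anchor word factorizations follows from bounding the trace of $C_SH$ in two ways. Minimality of $S$ bounds it below by $|S|$, and the constraints of the linear program bound it above by $K$. The upper bound holds for every $C\in\mathcal C_K$, whether or not $CQ=Q$. For this reason the same calculation also bounds the power of FKLM's test.

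## A Main Appendix

### A.1 Proof of Theorem 1

Recall that $S$ is *generating* if every row of $P$, or equivalently of $Q$, is a nonnegative combination of its rows in $S$. Letting each row in $S$ represent itself, we can then write

$$
Q=HQ_S,\qquad H\ge0,\qquad H_S=\mathbb I, \tag{3}
$$

with the columns of $H$ indexed by $S$. The rows of $H$ sum to one, because $H\mathbf 1=HQ_S\mathbf 1=Q\mathbf 1=\mathbf 1$.

**"Only if."** Let $P=AW$ with $A_S$ diagonal and $|S|=K$. The diagonal of $A_S$ is positive, since $P$ has no zero row. Hence $P=AA_S^{-1}P_S$, and $S$ is generating. Extend $H$ in (3) to a $V\times V$ matrix $C$ by placing zero columns outside $S$. Then $CQ=Q$. Each column in $S$ has entries in $[0,1]$ and diagonal entry one, so $C\in\mathcal C_K(P)$.

**"If."** Let $C\in\mathcal C_K(P)$. The whole vocabulary is generating, so there is a generating set $S$ of least size. Take $H$ as in (3) and put $B\equiv C_SH\ge0$. Then $BQ_S=C_SQ=Q_S$, that is,

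$$
(1-b_{ss})\,Q_s=\sum_{t\in S\setminus\{s\}}b_{st}Q_t\qquad\text{for each } s\in S. \tag{4}
$$

If $b_{ss}<1$, dividing (4) by $1-b_{ss}$ would show that $S\setminus\{s\}$ is generating. So every $b_{ss}\ge1$, and $|S|\le\operatorname{tr}(B)$. On the other hand,

$$
\operatorname{tr}(B)=\sum_{j=1}^V\sum_{s\in S}c_{sj}h_{js}\ \le\ \sum_{j=1}^Vc_{jj}\sum_{s\in S}h_{js}=\operatorname{tr}(C)=K. \tag{5}
$$

Thus $|S|\le K$.

It remains to rescale. Since $S$ is generating, $P=GP_S$ with $G\ge0$ and $G_S=\mathbb I$. The nonnegative rank of $P$ is $K$, so $|S|=K$. Let $\Delta$ be the diagonal matrix of column sums of $G$, each of which is at least one. Set

$$
A\equiv G\Delta^{-1},\qquad W\equiv\Delta P_S. \tag{6}
$$

Then $P=AW$ and $A$ is column-stochastic. Since $A_S=\Delta^{-1}$, it has rank $K$ and has anchor words. Finally, $W\ge0$ and $\mathbf 1^\top W=\mathbf 1^\top AW=\mathbf 1^\top P=\mathbf 1^\top$. $\square$

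### A.2 Proof of Proposition 1

Let $L\equiv|S|$. If $L\le K$, then (6) would give an anchor word factorization, so $L\ge K+1$.

Each infimum defining $\kappa$ is attained. Indeed, the entries of $\sum_t x_tQ_t$ add up to $\sum_t x_t$, so the objective tends to infinity with $\|x\|$. None of these minima is zero, since $S$ has least size. Hence $\kappa>0$.

Take any $C\in\mathcal C_K$. Put $E\equiv Q-CQ$ and $B\equiv C_SH$, with $H$ as in (3). For each $s\in S$,

$$
\|E_s\|=\Big\|(1-b_{ss})Q_s-\sum_{t\in S\setminus\{s\}}b_{st}Q_t\Big\|\ \ge\ \kappa\,(1-b_{ss}). \tag{7}
$$

This is trivial if $b_{ss}\ge1$, and otherwise follows from the definition of $\kappa$. Inequality (5) did not use $CQ=Q$, so it still applies. Summing (7) and using the Cauchy–Schwarz inequality,

$$
\sqrt L\,\|E\|\ \ge\ \sum_{s\in S}\|E_s\|\ \ge\ \kappa\,(L-\operatorname{tr}(B))\ \ge\ \kappa\,(L-K).
$$

The ratio $(L-K)/\sqrt L$ increases with $L$, so $\|E\|\ge\kappa/\sqrt{K+1}$. $\square$

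### A.3 Proof of Corollary 1

STEP 1: *Estimation error.* Fix any parameter in $\Theta$ and any term $v$. Let $x$ be the row of frequencies $(Y_{vd}/N_d)_d$, and let $m$ be its sum. Then $x=m\widehat Q_v$, even when $m=0$, and so

$$
p_v(\widehat Q_v-Q_v)=(x-P_v)+(p_v-m)\widehat Q_v .
$$

Independence across documents gives

$$
\mathbb E(p_v-m)^2=\mathbb E\|x-P_v\|^2=\sum_d\frac{p_{vd}(1-p_{vd})}{N_d}\le\frac{p_v}{N_{\min}} .
$$

Since $\|\widehat Q_v\|\le1$, it follows that

$$
\mathbb E\|\widehat Q_v-Q_v\|^2\le \frac{4}{p_vN_{\min}}\le\frac{4V}{\gamma DN_{\min}} .
$$

For $C\in\mathcal C_K$ we have $c_{ij}^2\le c_{jj}$, so $\|C-\mathbb I_V\|^2=\|C\|^2-2K+V\le V(K+1)$. Summing over $v$ and using submultiplicativity of the norm,

$$
\mathbb E Z^2\le\sigma^2\equiv\frac{4(K+1)V^3}{\gamma DN_{\min}}\qquad\text{throughout }\Theta .
$$

STEP 2: *Power.* On $\Theta_0$, Theorem 1 gives $\tau(Q)=0$, and hence $T(Y)\le Z$. Markov's inequality then gives $q^*\le\sigma/\sqrt\alpha$.

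At the parameter in the statement, Proposition 1 gives $\tau(Q)\ge\delta\equiv\kappa/\sqrt{K+1}$. Note that $\beta=4\sigma^2/\delta^2$. If $\beta\le\alpha$, then $q^*\le\delta/2$, and therefore

$$
\mathbb P(\tau(Q)-Z>q^*)\ \ge\ \mathbb P(Z<\delta/2)\ \ge\ 1-\beta .
$$

STEP 3: *Existence.* We enlarge the four-term example in FKLM's Remark 3. Let $e_1,\dots,e_K$ be the unit row vectors. Let $U$ be the $V\times K$ matrix whose first $K+1$ rows are

$$
e_1,\quad e_2,\quad \tfrac12(e_1+e_3),\quad \tfrac12(e_2+e_3),\quad e_4,\ \dots,\ e_K,
$$

and whose remaining rows equal $e_1$. It has rank $K$. Comparing supports shows that none of the displayed rows is a nonnegative combination of the other $K$.

Let $u\equiv U^\top\mathbf 1$, and let $W_0$ be any column-stochastic $K\times D$ matrix of rank $K$. Put

$$
A\equiv U\operatorname{diag}(u)^{-1},\qquad W\equiv\Big(\frac{\gamma}{V}\,u\mathbf 1^\top+(1-\gamma)\mathbb I_K\Big)W_0 .
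$$

Both matrices are column-stochastic, since $\mathbf 1^\top u=V$. Both have rank $K$, since the matrix in parentheses has eigenvalues $1$ and $1-\gamma$. Because $Au=\mathbf 1$, every entry of $AW$ is at least $\gamma/V$, so $(A,W)\in\Theta$.

The rows of $AW$ are the images of the rows of $U$ under an injective linear map. Every generating set of $AW$ therefore has at least $K+1$ elements. An anchor word factorization would provide one with $K$ elements, as shown in Appendix A.1, so $AW$ has no such factorization. $\square$
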